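# Counting Relations in Semi-Simplicial Learning, with Applications to Manifold Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-Simplicial Neural Networks (SSNs) pass messages along relations chosen from the algebra that face maps generate under union, intersection, composition and converse. Each chosen relation carries its own weights, yet it is not known how many relations a task requires. We study this question for closed triangulated manifolds of fixed dimension $N\ge2$ with about $n$ top simplices. Polynomially many face-map relations let a single layer identify every such triangulation. However, $\Theta(n)$ relations are necessary and sufficient merely to decide orientability. In an explicit family, $k$ relations of any complexity tell the torus from the Klein bottle at only $O(k)$ sizes. The obstruction is the self-loop in lower adjacency. Once it can be deleted, one relation decides orientability, and $O(\log n)$ efficiently constructible relations identify every triangulation. This is optimal among all isomorphism-invariant relations, at any depth and even with routing. For $N\ge3$ it remains optimal when only the homotopy type is wanted. Both logarithmic bounds come from the enumeration of finite groups.

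## 1 Introduction

Topological Deep Learning (TDL) extends message passing from graphs to complexes (Bodnar et al., 2021). Triangulated manifolds are a natural test of whether such models perceive topology, and they underlie recent benchmarks (Ballester et al., 2025; Schmidt et al., 2026). Message passing along the usual incidences and adjacencies misses both orientability and homology (Eitan et al., 2025). Known remedies attach features to tuples of cells (Eitan et al., 2025; De Santis et al., 2026).

The SSNs of Lecha et al. (2025) suggest another remedy. They keep one feature per simplex, but draw their relations from the whole *face-map relation algebra*. The number of relations then becomes a resource, since the parameter count grows with it. Lecha et al. treat this number as a constant in their complexity analysis, and introduce Routing-SSNs (R-SSNs) to lower it. This raises a question: **how many relations does an SSN need?**

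**Contribution.** We address this question for manifolds with between $n/2$ and $n$ top simplices (Table 1).

***C1.*** The face-map algebra has no blindspots on manifolds: polynomially many relations identify all of them in one layer. Polynomially many are also necessary, because orientability alone takes $\Theta(n)$ (Section 3).

***C2.*** Allowing lower adjacencies without self-loops gives an exponential saving. Now $O(\log n)$ relations identify all manifolds (Section 4).

***C3.*** No further saving is possible from other isomorphism-invariant relations, more layers or routing (Section 4).

| Invariant | Face-map algebra | With self-loops deleted | Any invariant relations, routed |
|---|---|---|---|
| Orientability; homeomorphism type for $N=2$ | $\Theta(n)$ | $1$ | $1$ |
| Homotopy or homeomorphism type, $N\ge3$ | $n^{\Theta(1)}$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Isomorphism type, $N\ge2$ | $n^{\Theta(1)}$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

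*Table 1: Least number of relations that determines each invariant.*

## 2 Preliminaries

Throughout, $N\ge2$ is fixed, constants may depend on $N$, $n$ is large, and logarithms are binary.

**Manifolds.** A *manifold* is a finite semi-simplicial set $X$ whose realization is a closed connected $N$-manifold. Its $N$-simplices are *chambers* and form the set $T$. Its $(N-1)$-simplices are *facets*. Let $\mathcal M_n$ be the class of manifolds with $n/2<|T|\le n$.

We use three standard facts. Each facet equals $d_ix$ for exactly two pairs $(x,i)$, called *partners*. The resulting dual multigraph on $T$ is connected. Finally, $X$ is recovered by gluing chambers along partners.

Write $(x\cdot i,\lambda_i(x))$ for the partner of $(x,i)$. An isomorphism amounts to a bijection of chambers preserving the operations $\cdot\,i$ and the labels $\lambda_i$. It is determined by the image of one chamber, so $\operatorname{Aut}(X)$ acts freely on $T$. Counting gluing tables shows that $\mathcal M_n$ contains $n^{O(n)}$ isomorphism types of *rooted* manifolds $(X,x)$ with $x\in T$.

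**Face-Map Terms.** To run one network on several inputs, its relations must be named by expressions. A *term of $\mathcal R_d$* is built from the face relations $D^q_i=\{(\sigma,d_i\sigma):\dim\sigma=q\}$ and the empty, universal and identity relations $0,1,\mathrm{id}$, using $\cup,\cap,\circ,{}^\top$. Composition is read from left to right. The *size* of a term is its number of distinct subterms. We write $t(X)$ for the value of $t$ on $X$, and $xt=\{y:(x,y)\in t(X)\}$. By induction on $t$, every morphism $f:X\to X'$ of semi-simplicial sets satisfies

$$(x,y)\in t(X)\ \Longrightarrow\ (fx,fy)\in t(X').\tag{1}$$

**Self-Loops.** Put $D_i=D_i^N$. The lower adjacencies between chambers are $A_{ij}=D_i\circ D_j^\top$. The relation $A_{ii}$ contains every loop $(x,x)$ with $x\in T$. Set $A^\circ_{ii}=A_{ii}\setminus\mathrm{id}$, and $A^\circ_{ij}=A_{ij}$ for $i\ne j$. Thus $(x,y)\in A^\circ_{ij}$ exactly when $(x,i)$ and $(y,j)$ are partners.

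A *term of $\mathcal R_d^\circ$* may also use the $A^\circ_{ii}$. More generally, an *invariant relation* is any rule that assigns to each manifold a binary relation on its simplices and commutes with isomorphisms.

**The Semi-Simplicial Weisfeiler–Leman Test.** Fix a finite set $\mathcal R$ of invariant relations. A simplex is initially colored by its dimension and its attribute, if it has one. In each round, its new color records its old color and, for each $R\in\mathcal R$, the multiset of colors of its $R$-neighbors.

We say that $\mathcal R$ *separates* two inputs if their color histograms differ in some round. This is the separating power of message-passing SSNs over $\mathcal R$, with rounds corresponding to layers (Lecha et al., 2025, Lemma 2). The set $\mathcal R$ *determines* an invariant if it separates any two members of $\mathcal M_n$ on which the invariant differs. It is *complete* on $\mathcal M_n$ if it separates non-isomorphic members in one round, and non-isomorphic attributed members in some round.

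**Routed Tests.** A *routed test* chooses the relations for each round, and finally its answer, as a function of the histograms seen so far. Its *cost* is the largest number of distinct relations it uses on one input. The gates of an R-SSN depend only on pooled features, so routed tests simulate R-SSNs with deterministic gating.

## 3 Manifold Recognition in the Face-Map Algebra

We begin with the algebra exactly as Lecha et al. define it, and establish ***C1***.

**Completeness.** The topological blindspots of standard message passing disappear on manifolds once enough relations are available.

**Theorem 1.** *There is a set of $n^{O(1)}$ terms of $\mathcal R_d$, each of size $n^{O(1)}$, that is complete on $\mathcal M_n$.*

**Orientability.** Terms can be arbitrarily long and can mention the universal relation, so a single term can inspect the entire input. Nevertheless, in the following family each term helps at only boundedly many sizes.

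**Theorem 2.** *For $\rho\ge2$ there are directed flag complexes $X^0_\rho$ and $X^1_\rho$, each with $2^{N+1}N\rho$ chambers, that triangulate the orientable and the non-orientable $S^{N-1}$-bundle over the circle, respectively. Any $k$ terms of $\mathcal R_d$ separate $X^0_\rho$ from $X^1_\rho$ for only $O(k)$ values of $\rho$, whatever the sizes of the terms and the number of rounds.*

For $N=2$ these are a torus and a Klein bottle. Both can be folded onto a strip. Folding forces every term to behave like a distance threshold, which reveals the twist only when it lies near half the circumference.

**Theorem 3.** *The least number of terms of $\mathcal R_d$ that determines orientability on $\mathcal M_n$ is $\Theta(n)$. In contrast, one term of $\mathcal R_d^\circ$, of size $O(\log n)$, suffices. On the family of Theorem 2, a routed test over $\mathcal R_d$ of cost three suffices.*

The last statement gives a task on which routing provably saves an unbounded factor. The initial histogram gives the Euler characteristic, so for surfaces the same bounds hold for the homeomorphism type. Proofs are in Appendix C.

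## 4 Manifold Recognition without Self-Loops

We turn to ***C2*** and ***C3***. Used directly in a layer, $A_{ii}$ and $A_{ii}^\circ$ are interchangeable, because a simplex knows its own color. Inside a composition they differ: a walk along $A_{ii}$ may stand still, and this is what permits folding.

**Logarithmically Many Relations.** Deleting the loops lowers the count from polynomial to logarithmic.

**Theorem 4.** *A randomized algorithm running in time $n^{O(1)}$ outputs $O(\log n)$ terms of $\mathcal R_d^\circ$ that, with probability at least $1-2/n$, are complete on $\mathcal M_n$.*

In one round, $k$ relations give each chamber only $O(k\log n)$ bits, and symmetric chambers receive the same bits. We show that a manifold with $m$ orbits of chambers can be specified by $O(m\log^2n)$ bits. We then construct terms whose degrees spread a hash of that length over the orbits.

**Optimality.** Highly symmetric manifolds use up this budget.

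**Theorem 5.** *Every routed test over arbitrary invariant relations that determines the isomorphism type of the directed flag complexes in $\mathcal M_n$ has cost $\Omega(\log n)$. For $N\ge3$, the same holds if it only determines their fundamental groups up to isomorphism.*

Proofs are in Appendix D.

### 4.1 Discussion

A fixed relation set is a special routed test, so Theorems 1–5 give Table 1. The entries equal to $1$ cannot be lowered, because $X^0_\rho$ and $X^1_\rho$ have the same numbers of simplices.

To cover all sizes up to $n$, use one relation set for each dyadic range of sizes. This gives $O(\log^2n)$ terms of $\mathcal R_d^\circ$. A router that reads the size activates only $O(\log n)$ of them, which is optimal by Theorem 5.

## 5 Conclusion

SSNs can identify every closed triangulated manifold without placing features on tuples. The number of relations they need depends sharply on one convention. With self-loops in lower adjacency, even orientability takes linearly many. Without them, logarithmically many identify the whole triangulation, and no choice of binary neighborhoods improves on this by more than a constant factor.

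## A Limitations & Future Directions

For the isomorphism type within $\mathcal R_d$, we do not determine the exponent. Our bounds are $\Omega(n)$ and an unoptimized $O(n^{11}\log n)$. The optimal cost of routing within $\mathcal R_d$ on all of $\mathcal M_n$ is also open.

The results concern message passing along unweighted relations. The terms in our upper bounds depend on $n$ and can be dense, and we make no claim about trainability or practical running time. The lower bounds hold for directed flag complexes, but the upper bounds do not cover branching complexes such as those of connectomes.

## B Related Works

**Topological Expressivity.** Eitan et al. (2025), building on Bamberger (2022), use common covers to defeat message passing along the standard local neighborhoods. That argument does not apply to general face-map terms, which can distinguish covers by Theorem 1. Theorems 2 and 5 allow global relations and bound their number. Akbari et al. (2026) characterize higher-order tests on complexes through counting logic.

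**Complete Tests.** The closest positive result is due to De Santis et al. (2026), who sharpen Grohe and Verbitsky (2006). They show that refining colors of *pairs* of darts identifies graphs embedded in oriented surfaces, whereas refining single darts along the two basic relations does not. We refine single simplices, work in every dimension, and find the optimal order of the number of relations. Reading a canonical code from a starting cell is classical (Weinberg, 1966; Burton, 2011). Distance-based neighborhoods are studied by Feng et al. (2022).

**Resource Bounds and Tools.** Loukas (2020) and Aamand et al. (2022) bound the capacity and size of networks with a fixed adjacency. Fletcher et al. (2015) compare fragments of relation algebra, including fragments with an inequality relation. Several of our steps adapt known ideas:

- Theorem 1 isolates shortest paths by random weights, as in Reinhardt and Allender (2000).
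- Lemma 3 is an inductive form of an existential pebble strategy (Kolaitis and Vardi, 1995).
- Lemma 4 adapts the removal of negations on a slice (Berkowitz, 1982).
- Theorem 5 counts hyperbolic manifolds through free quotients, as in Burger et al. (2002), but needs regular covers.

## C Proofs for the Face-Map Algebra

### C.1 Completeness

Let $\mathcal B$ be the constant-size set of all $D_i^q$ and $A_{ij}$. Call two simplices, possibly in different inputs, *twins* if they have equal colors in every round.

**Lemma 1.** *Suppose $\mathcal R\supseteq\mathcal B$ does not separate the attributed manifolds $X,X'$. Then there are twin chambers $x\in X$, $x'\in X'$. For any twin chambers, $\lambda_i(x)=\lambda_i(x')$, and $x\cdot i$, $x'\cdot i$ are twins. Any isomorphism of the underlying manifolds that sends $x$ to $x'$ preserves attributes.*

*Proof.* The color partition of the finite set $X\sqcup X'$ stabilizes, so equal histograms give twin chambers.

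We have $\lambda_i(x)=j$ exactly when $|xA_{ij}|-[i=j]=1$. The color of $x\cdot i$ is then read from the multiset of colors of $xA_{ij}$, after removing one copy of the color of $x$ if $i=j$. This proves the second claim.

By connectivity, the isomorphism sends each chamber to a twin. Through the relations $D_i^q$, it also sends each face of a chamber to a twin. Twins have equal attributes. ∎

A *letter* is a pair $a=(i,j)$. For a word $w=a_1\cdots a_\ell$, put $A_w=A_{a_1}\circ\cdots\circ A_{a_\ell}$. The empty word gives $\mathrm{id}_T=\mathrm{id}\cap A_{00}$. Call $w$ *geodesic* from $x$ to $y$ if $(x,y)\in A_w$ and $\ell$ is the dual distance from $x$ to $y$. A walk witnessing this never stands still, so $x$ and $w$ determine $y$.

We use the isolation lemma (Mulmuley et al., 1987). If the elements of an $s$-element set get independent uniform weights in $\{1,\dots,M\}$, then any given nonempty family of subsets has a unique lightest member with probability at least $1-s/M$.

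**Proof of Theorem 1.** Let $M=(N+1)^2n^3$. For each $1\le p<n$ and each letter $a$, choose $\omega(p,a)$ independently and uniformly from $\{nM+1,\dots,nM+M\}$. For $|w|<n$, put $\omega(w)=\sum_p\omega(p,a_p)$. Shorter words are strictly lighter. For $0\le\alpha,\beta\le n^2M$, define

$$U_\alpha=\bigcup_{|w|<n,\ \omega(w)\le\alpha}A_w,\qquad t_{\alpha,\beta,a}=U_\alpha\cap(U_\beta\circ A_a).$$

Recursion on the length and exact weight of $w$ expresses these by terms of polynomial size.

Fix a rooted manifold $(X,x)$. Let $h(y)=\min\{\alpha:(x,y)\in U_\alpha\}$, which is the least weight of a geodesic word from $x$ to $y$. Chambers at different distances from $x$ have different values of $h$. Distinct chambers at the same distance have disjoint sets of geodesic words. Apply the isolation lemma to the union of these two sets, viewing a word as the set of its pairs $(p,a_p)$. The two values of $h$ then agree with probability at most $1/n^2$. Hence $h$ is injective with probability at least $1/2$.

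Let $h_a(y)=\min\{h(y'):(y',y)\in A_a\}$, with $\min\emptyset=\infty$. Then

$$|x\,t_{\alpha,\beta,a}|=\#\{y: h(y)\le\alpha,\ h_a(y)\le\beta\}.$$

Taking differences, the first-round color of $x$ gives the multiset of finite pairs $(h(y),h_a(y))$ for each $a$. For $a=(0,0)$ all pairs are finite, so the color reveals whether $h$ is injective.

If it is, name the chambers by their values of $h$, so that the root is named $0$. For $a=(i,j)$ with $i\ne j$, the finite pairs list all gluings with indices $i,j$. For $i=j$, the pairs with $h_a(y)<h(y)$ list them. The color of $x$ therefore determines $(X,x)$.

Take $O(n\log n)$ independent weightings. By a union bound, with positive probability every rooted manifold has an injective $h$ for at least one of them. Collect their terms and add $\mathcal B$. One round then determines the rooted type of every chamber, and Lemma 1 handles attributes. ∎

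### C.2 Torus versus Klein Bottle

**The Complexes.** Let $Z$ be the poset on the integers in which each even $a$ lies below $a\pm1$. Let $\Pi=\{0,\dots,N-1\}\times\{\pm\}$, with $(i,s)<(j,s')$ exactly when $i<j$. The order complex of $\Pi$ is the boundary of a cross-polytope, a sphere $S^{N-1}$. The map $\iota$ that exchanges $(0,+)$ and $(0,-)$ is a reflection of this sphere.

Let $\tilde X$ be the order complex of the product poset $Z\times\Pi$. It triangulates $\mathbb R\times S^{N-1}$. For $\epsilon\in\{0,1\}$, let $\pi:\tilde X\to X^\epsilon_\rho$ be the quotient by

$$(a,p)\mapsto(a+2\rho,\iota^\epsilon p).$$

The quotient is the mapping torus of $\iota^\epsilon$ and has $2\rho\cdot N2^N$ chambers. Since $2\rho\ge4$, chains of the quotient poset lift uniquely from a lift of their first vertex. So $X^\epsilon_\rho$ is an order complex, that is, the directed flag complex of a strict partial order.

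Every simplex in these complexes has the following data.

- Its *type* is the set of ranks of its vertices, where $(a,(i,\pm))$ has rank $(a\bmod2)+i$. A chamber has one vertex of each rank $0,\dots,N$, in that order. Hence all morphisms between these complexes preserve types.
- Its *shape* is its image under $(a,(i,\pm))\mapsto(a\bmod2,i)$. The shape determines the type.
- Its *position* is the coordinate $a$ of its first vertex. Its other vertices have coordinates within $1$ of this. Every type occurs at one of any two consecutive positions.

Let $\delta(x,y)$ be the distance between positions, in $\mathbb Z$ or $\mathbb Z/2\rho$.

**Lemma 2 (Folding).** *There is an integer constant $c\ge2$ with the following property. Let $X,X'$ be any of the complexes $\tilde X$, $X_\rho^\epsilon$, possibly with different parameters. Let $x,y\in X$ have the same types as $x',y'\in X'$, respectively. If $\delta(x,y)\ge\delta(x',y')+c$, then some morphism $X\to X'$ sends $x$ to $x'$ and $y$ to $y'$.*

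*Proof.* Put $q=\delta(x',y')$. Lifting $x',y'$ at distance $q$, we may assume $X'=\tilde X$. Using the automorphisms $a\mapsto-a$ and $a\mapsto a+2$, we may assume that $x'$ has position $0$ or $1$ and that $y'$ lies $q$ to its right.

Let $\Sigma\subset\tilde X$ be the strip spanned by the vertices of sign $+$, written $(a,i)$. Over an edge $\{e,o\}$ of $Z$, with $e$ even, its chambers are

$$(e,0),\dots,(e,j),(o,j),\dots,(o,N-1),\qquad 0\le j<N.$$

List them from left to right, by decreasing $j$ if $o=e+1$ and by increasing $j$ if $o=e-1$. This gives a sequence $(\sigma_k)_{k\in\mathbb Z}$, with $\sigma_k$ over the edge $\{\lfloor k/N\rfloor,\lfloor k/N\rfloor+1\}$.

Passing from $\sigma_k$ to $\sigma_{k+1}$ replaces one vertex, of rank $r_k$, by a vertex not seen before. The ranks $r_k$ repeat the pattern $N-1,\dots,1,0,1,\dots,N$, of length $2N$. Consequently, any sequence $(\sigma_k')$ of chambers of $\tilde X$ in which $\sigma'_k$ and $\sigma'_{k+1}$ agree outside rank $r_k$ defines a morphism $\Sigma\to\tilde X$ by $\sigma_k\mapsto\sigma_k'$. Such a sequence may stand still, and it can move to any adjacent chamber within $2N$ steps.

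Choose an even $a_0$ within $1$ of the position of $x$. The map $(a,(i,\pm))\mapsto(\operatorname{dist}(a,a_0),i)$ preserves order and rank, so it defines a morphism $\phi:X\to\Sigma$. The simplices $\phi x$ and $\phi y$ are faces of chambers $\sigma_{k_0}$ and $\sigma_{k_1}$, with $|k_0|=O(1)$ and $k_1\ge N\delta(x,y)-O(1)$.

Choose chambers $\hat x$ and $\hat y$ containing $x'$ and $y'$. By periodicity, they are at dual distance $O(1)$ from $\sigma_0$ and $\sigma_{Nq}$, respectively. Define $(\sigma'_k)$ as follows:

1. Stay at $\hat x$ up to time $k_0$.
2. Move to $\sigma_0$, and wait until the time is a multiple of $2N$.
3. Run through $\sigma_0,\dots,\sigma_{Nq}$.
4. Move to $\hat y$ and stay there.

The sequence reaches $\hat y$ by time $Nq+O(1)$, which is at most $k_1$ if $c$ is large. Compose $\phi$ with the resulting morphism. It sends $x$ and $y$ to the faces of $\hat x$ and $\hat y$ of the same types, which are $x'$ and $y'$. ∎

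**Lemma 3 (Unrolling).** *Let $X=X_\rho^\epsilon$, let $t$ be a term of $\mathcal R_d$, and let $\tilde x,\tilde y\in\tilde X$ satisfy $\delta(\tilde x,\tilde y)\le\rho-3c-2$. Then $(\pi\tilde x,\pi\tilde y)\in t(X)$ if and only if $(\tilde x,\tilde y)\in t(\tilde X)$.*

*Proof.* The "if" direction is (1). Call an endomorphism of $\tilde X$ *short* if its image lies over an interval of $Z$ of length $\rho-3c$. Under the hypothesis, $\tilde x$ and $\tilde y$ lie over such an interval. Folding $Z$ back and forth onto it gives a short endomorphism that fixes both. It therefore suffices to prove the following by induction on $t$:

> For all $\tilde x,\tilde y$ with $\delta(\tilde x,\tilde y)\le\rho$ and all short $f$, if $(\pi\tilde x,\pi\tilde y)\in t(X)$ then $(f\tilde x,f\tilde y)\in t(\tilde X)$.

Write $x=\pi\tilde x$, $y=\pi\tilde y$, $u=f\tilde x$ and $v=f\tilde y$. Then $\delta(u,v)\le\rho-3c$.

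The cases $0$ and $1$ are trivial. If $y=d_ix$, then $d_i\tilde x$ is a lift of $y$ within distance $1$ of $\tilde x$. All other lifts are at distance at least $2\rho-1>\rho$. Hence $\tilde y=d_i\tilde x$ and $v=d_iu$. The case $\mathrm{id}$ is the same. Union, intersection and converse follow directly from the induction hypothesis.

Let $t=t_1\circ t_2$, with $(x,z)\in t_1(X)$ and $(z,y)\in t_2(X)$. If $z$ has a lift $\tilde z$ within distance $\rho$ of both $\tilde x$ and $\tilde y$, then $f\tilde z$ is a witness by induction.

Suppose it has none. By left-right symmetry, say that $\tilde x$ and $\tilde y$ have positions $p$ and $p+\alpha$, with $0\le\alpha\le\rho$. Then $z$ has a lift at a position $p+\beta$ with $\rho<\beta<\rho+\alpha$. Thus

$$\delta(x,y)=\alpha,\qquad\delta(x,z)=2\rho-\beta>\rho-\alpha,\qquad\delta(z,y)=\beta-\alpha>\rho-\alpha.$$

*Case $\alpha\ge\rho-2c$.* Here $\delta(x,y)\ge\delta(u,v)+c$. Lemma 2 and (1) give $(u,v)\in t(\tilde X)$.

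*Case $\alpha<\rho-2c$.* The numbers $s_1=\delta(x,z)-c$ and $s_2=\delta(z,y)-c$ both exceed $c$, and

$$s_1+s_2=2\rho-\alpha-2c>\rho>\delta(u,v).$$

The intervals of radii $s_1$ and $s_2$ around the positions of $u$ and $v$ therefore share two consecutive integers. At one of these positions, pick a simplex $w$ with the type of $z$. Two applications of Lemma 2 and (1) give $(u,w)\in t_1(\tilde X)$ and $(w,v)\in t_2(\tilde X)$. ∎

**Proof of Theorem 2.** Put $c'=3c+2$. For a term $t$ and types $I,J$, let $\theta(t,I,J)\in\mathbb N\cup\{\pm\infty\}$ be the supremum of $\delta(x,y)$ over all pairs of types $I,J$ that are related by $t$ in $\tilde X$ or in any $X_\rho^\epsilon$. Call $\rho$ *critical* for $t$ if $|\rho-\theta(t,I,J)|\le c'$ for some $I,J$. Each term has at most $4^{N+1}(2c'+1)$ critical values.

Suppose $\rho$ is critical for none of the $k$ given terms, and let $t$ be one of them. Fix shapes $s,s'$, of types $I,J$, and a simplex $x\in X_\rho^\epsilon$ of shape $s$. We claim that the number of $t$-neighbors of $x$ with shape $s'$ depends on neither $x$ nor $\epsilon$.

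*Case $\theta(t,I,J)>\rho+c'$.* Some related pair of these types is at distance greater than $\rho+c$, whereas all distances in $X_\rho^\epsilon$ are at most $\rho$. By Lemma 2 and (1), $x$ is related to every simplex of shape $s'$. These correspond to the simplices of $\tilde X$ with shape $s'$ and position in $[0,2\rho)$, so their number does not depend on $\epsilon$.

*Case $\theta(t,I,J)<\rho-c'$.* Let $\tilde x$ lift $x$. All $t$-neighbors of type $J$, both of $x$ and of $\tilde x$, lie within distance $\rho-c'$. By Lemma 3, $\pi$ matches them bijectively, and it preserves shapes. The maps $a\mapsto a+2$, $a\mapsto-a$ and the sign changes of $\Pi$ generate a group of shape-preserving automorphisms of $\tilde X$ that is transitive on each shape. So the count in $\tilde X$ depends only on $t,s,s'$.

This proves the claim. By induction on rounds, the color of a simplex is a function of its shape, and this function is the same for both values of $\epsilon$. The two complexes have equally many simplices of each shape, so their histograms always agree. ∎

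### C.3 Orientability

Give the letter $(i,j)$ the sign $(-1)^{i+j+1}$, and give a word the product of the signs of its letters. An orientation is a map $o:T\to\{\pm1\}$ for which every facet is *coherent*, meaning that its partners $(y,i),(y',j)$ satisfy $(-1)^io(y)=-(-1)^jo(y')$. Equivalently, $o(y')=\operatorname{sgn}(i,j)\,o(y)$.

**Proof of Theorem 3.**

*Lower bound.* The complexes $X_\rho^\epsilon$ lie in $\mathcal M_n$ for $\Omega(n)$ values of $\rho$, so Theorem 2 applies.

*Upper bound.* For $0\le\ell<n$, let $W_\ell^\pm$ be the union of the $A_w$ over the words of length $\ell$ and sign $\pm$. Put $B_{-1}=F_{-1}=0$ and

$$B_\ell=\bigcup_{|w|\le\ell}A_w,\qquad F_\ell=\bigcup_iB_\ell\circ D_i,\qquad V_\ell^\pm=\bigcup_iW_\ell^{\pm(-1)^i}\circ D_i,$$

$$B'_\ell=B_{\ell-1}\cup(W_\ell^+\cap W_\ell^-),\qquad F'_\ell=F_{\ell-1}\cup(V_\ell^+\cap V_\ell^-).$$

We use the $4n$ terms $B_\ell,B'_\ell,F_\ell,F'_\ell$. Fix a chamber $x$. The equalities $|xB'_\ell|=|xB_{\ell-1}|$ hold for all $\ell$ exactly when, for each chamber $y$, all geodesic words from $x$ to $y$ have the same sign $o(y)$. If one of them fails, $X$ is non-orientable. Otherwise $o$ is the only candidate for an orientation with $o(x)=1$. It makes every facet coherent whose two sides are at different distances from $x$.

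Let $q_\ell(x)$ count the facets with both sides at distance exactly $\ell$. By double counting, $(N+1)|xB_\ell|-|xF_\ell|$ facets have both sides at distance at most $\ell$. Hence

$$q_\ell(x)=(N+1)|xB_\ell|-|xF_\ell|-|xF_{\ell-1}|.\tag{2}$$

Exactly $|xF'_\ell|-|xF_{\ell-1}|$ of these $q_\ell(x)$ facets are coherent. So the degrees of $x$ decide orientability.

*One term of $\mathcal R_d^\circ$.* Let $O_0^-$ be the union of the $A^\circ_{ij}$ of negative sign. Let $O_0^+$ be the union of $\mathrm{id}_T$ and those of positive sign. Put

$$O_{s+1}^\pm=(O_s^+\circ O_s^\pm)\cup(O_s^-\circ O_s^\mp).$$

The manifold is non-orientable exactly when its dual multigraph has a negative closed walk, and then it has one of length at most $n$. This happens exactly when $\mathrm{id}\cap O^-_{\lceil\log n\rceil}$ is nonempty.

*Routing.* In $X_\rho^\epsilon$, partners have equal indices, so every dual edge is negative. Orientability is then bipartiteness of the dual graph. Hence all $q_\ell$ vanish on $X^0_\rho$, while $q_\ell(x)>0$ for some chamber $x$ of $X^1_\rho$ and some $\ell=\ell(\rho)$. The test reads $\rho$ from the initial histogram and selects the three relations in (2). ∎

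## D Proofs without Self-Loops

### D.1 Defining Inequality

Choose indices $i_1,\dots,i_L\in\{0,\dots,N\}$ independently and uniformly, where $L$ is a large constant times $n^3\log n$. Write $x_p=x\cdot i_1\cdots i_p$ for $0\le p\le L$. With probability at least $1-1/n$, the walk $x_0,\dots,x_L$ visits every chamber, simultaneously for all rooted manifolds in $\mathcal M_n$.

This is the argument of Aleliunas et al. (1979). The expected cover time of a connected $(N+1)$-regular multigraph on at most $n$ vertices is $O(n^2)$. Each block of $O(n^2)$ steps therefore covers it with probability at least $1/2$, from any start, and a union bound over the $n^{O(n)}$ rooted manifolds applies. From now on, assume the sequence has this property.

The term $G_i=\bigcup_jA^\circ_{ij}$ defines $x\mapsto x\cdot i$, and $P_p=\mathrm{id}_T\circ G_{i_1}\circ\cdots\circ G_{i_p}$ defines $x\mapsto x_p$. Put $1_T=\mathrm{id}_T\circ1\circ\mathrm{id}_T$.

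**Lemma 4.** *One can construct in polynomial time a term $\Delta$ of $\mathcal R_d^\circ$ that defines $\{(y,z)\in T^2:y\ne z\}$ on every member of $\mathcal M_n$.*

*Proof.* Say that $y,z$ *clash* if $\lambda_i(y_p)\ne\lambda_i(z_p)$ for some $i,p$. Form a graph on $\{0,\dots,L\}$ by joining $p$ and $q$ whenever $y_p=y_q$, $z_p=y_q$ or $z_q=y_p$. We claim that $y\ne z$ if and only if $y,z$ clash or this graph has at most $n/2$ components.

If $y=z$, there is no clash and there are $|T|>n/2$ components.

Suppose $y\ne z$ and there is no clash. Then $y_p\ne z_p$ for all $p$. Indeed, if $y_{p+1}=z_{p+1}$, both walks entered this chamber through the same index, which forces $y_p=z_p$. All the times at which the walk from $y$ visits a given chamber lie in one component. The component of $p$ contains the visits to two distinct chambers, $y_p$ and $z_p$. So there are at most $|T|/2\le n/2$ components, and the claim follows.

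This criterion has a polynomial-size monotone circuit in the predicates

$$[y_p=y_q],\qquad[y_q=z_p],\qquad[\lambda_i(y_p)=j],\qquad[\lambda_i(z_p)=j].$$

A clash is a disjunction of conjunctions of two such predicates. Connectivity is computed by repeated squaring. The number of components is $L+1$ minus the number of indices connected to a smaller index, so an upper bound on it is a monotone threshold condition. A sorting network computes that condition.

As relations on $(y,z)$, the four predicates are $(P_p\cap P_q)\circ1_T$, $\;P_q\circ P_p^\top$, $\;P_p\circ A^\circ_{ij}\circ1_T$, and the converse of the last. Replace AND by $\cap$ and OR by $\cup$. ∎

The *code* of a chamber $x$ is the string of all bits $[x_p=x_q]$, $[x_p\cdot i=x_q]$ and $[\lambda_i(x_p)=j]$. It has a fixed length $\Lambda=\Theta(L^2)$. Since the walk visits every chamber, two rooted manifolds in $\mathcal M_n$ have equal codes exactly when they are isomorphic.

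**Lemma 5.** *Given a Boolean circuit that maps codes to integers $H$ with $0\le H\le n/2$, one can construct in polynomial time a term $t$ of $\mathcal R_d^\circ$ such that $|xt|=H(\operatorname{code}(x))$ for every chamber $x$ of every member of $\mathcal M_n$.*

*Proof.* Represent a property of chambers by the set of loops at the chambers that have it. For terms $P,P'$ defining functions on $T$, the property $xP=xP'$ is $\mathrm{id}\cap(P\circ P'^\top)$, and its negation is $\mathrm{id}\cap(P\circ\Delta\circ P'^\top)$. The property $\lambda_i(x_p)=j$ is $\mathrm{id}\cap(P_p\circ A^\circ_{ij}\circ1)$, and its negation is the union over the other values of $j$.

Thus every bit of the code and its negation is a term. By De Morgan's laws, every Boolean circuit in these bits becomes a term with polynomial overhead. In particular, we obtain a term $E_p$ for the property $|\{x_0,\dots,x_p\}|\le H(\operatorname{code}(x))$. The term $t=\bigcup_pE_p\circ P_p$ relates $x$ to the first $H$ distinct chambers on its walk. These exist because $H\le n/2<|T|$. ∎

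### D.2 Logarithmically Many Relations

We use the theorem of Lubotzky (2001, Theorem 1): there is an absolute constant $a$ such that at most $n^{ad\log n}$ isomorphism types of groups of order at most $n$ can be generated by $d$ elements.

**Lemma 6.** *There is $\nu=2^{O(\log^2n)}$ such that, for every $m\ge1$, at most $\nu^m$ isomorphism types in $\mathcal M_n$ have at most $m$ orbits of chambers under their automorphism group.*

*Proof.* Let $\Gamma=\operatorname{Aut}(X)$, and let $v_1,\dots,v_{m'}$ represent the orbits, where $m'\le m$. Write $v_b\cdot i=\gamma_{b,i}\,v_{e(b,i)}$ with $\gamma_{b,i}\in\Gamma$. For every $\gamma\in\Gamma$,

$$(\gamma v_b)\cdot i=\gamma\gamma_{b,i}\,v_{e(b,i)},\qquad\lambda_i(\gamma v_b)=\lambda_i(v_b).$$

The action is free, so $\Gamma$ and the data $\gamma_{b,i},e(b,i),\lambda_i(v_b)$ determine $X$.

The translates of the $v_b$ by the subgroup generated by the $\gamma_{b,i}$ are closed under every operation $\cdot\,i$, so they exhaust $T$. By freeness, this subgroup is $\Gamma$. Hence $\Gamma$ has order at most $n$ and can be generated by $d=(N+1)m$ elements. There are at most $m\cdot n^{ad\log n}\cdot((N+1)n)^d$ choices in total. ∎

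**Proof of Theorem 4.** Let $b=\lfloor\log(n/2)\rfloor$, and choose $k=O(\log n)$ so that $K=2^{kb}\ge100n^3\nu^2$. Pick a uniformly random polynomial of degree less than $2n$ over the field with $2^\Lambda$ elements. The *hash* of a chamber consists of the first $kb$ bits of the value of this polynomial at its code. Any $2n$ distinct codes have independent uniform hashes.

Read the hash as $k$ integers less than $2^b$. By Lemma 5, these integers are the degrees of the chamber in $k$ terms. Output these terms together with $\mathcal B$. The first-round color of a chamber then determines its hash.

A manifold with $m$ orbits has exactly $m$ distinct codes, and non-isomorphic manifolds share no code. Consider two bad events.

*(a) Two non-isomorphic members of $\mathcal M_n$ have the same set of hashes.* Let $m$ be the larger of their numbers of orbits. Each of the $m$ hashes of one manifold must fall among the at most $n$ hashes of the other. By Lemma 6, the probability of this event is at most $\sum_{m\ge1}\nu^{2m}(n/K)^m$.

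*(b) Some member with $m$ orbits has at most $m/2$ distinct hashes.* In any fixed order of its codes, at least $m/2$ of them must repeat an earlier hash. The probability of this event is at most $\sum_{m\ge1}\nu^m2^m(n/K)^{m/2}$.

By the choice of $K$, the two sums total less than $1/n$. Including the choice of the walk, the failure probability is at most $2/n$. Assume that neither event occurs. Since (a) does not occur, one round separates non-isomorphic manifolds.

Now suppose two attributed manifolds are never separated. Their underlying manifolds are isomorphic, so identify both with $X$, which has $m$ orbits. Write $y\approx y'$ if, for every finite index sequence $u$, the chambers $y\cdot u$ and $y'\cdot u$ have equal hashes and equal labels $\lambda_0,\dots,\lambda_N$. The twins $x,x'$ of Lemma 1 satisfy $x\approx x'$.

The operation $\cdot\,i$ maps each class of $\approx$ into a class. It does so injectively, because $\lambda_i$ has a constant value $j$ on the class and $(y\cdot i)\cdot j=y$. By connectivity, all classes have the same size. Each class is a union of orbits, and all orbits have size $|T|/m$.

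If $x$ and $x'$ were in different orbits, every class would therefore contain at least two orbits. There would be at most $m/2$ hashes, which is event (b). So an automorphism of $X$ sends $x$ to $x'$, and by Lemma 1 it carries the first attribute map to the second. ∎

### D.3 Optimality

We use the following published results.

1. For each $N\ge2$, some closed connected hyperbolic $N$-manifold has a fundamental group that maps onto the free group of rank three. For $N=2$, take a surface of genus three. For $N\ge3$, Lubotzky (1996) gives a non-abelian free quotient for a finite cover of a standard compact arithmetic manifold, and a further finite cover raises the rank.
2. There are at least $2^{e^2/24+o(e^2)}$ isomorphism types of groups of order $2^e$ generated by three involutions (Potočnik et al., 2017, Theorem 4.1).
3. For $N\ge3$, closed hyperbolic $N$-manifolds with isomorphic fundamental groups are isometric (Mostow, 1973).
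4. Volumes of hyperbolic $N$-orbifolds are bounded below by a positive constant (Kazhdan and Margulis, 1968). Hence a closed hyperbolic $N$-manifold of volume $V$ has $O(V)$ isometries.

**Proof of Theorem 5.** Take a manifold as in (1), and let $Y$ be the barycentric subdivision of a triangulation of it. Let $Y$ have $s$ simplices, of which $s_N$ are chambers. Choose $r=2^e$ with $n/2<s_Nr\le n$.

For each isomorphism type of three-generated group $G$ of order $r$, choose a connected regular cover $X_G\to Y$ with deck group $G$. It lies in $\mathcal M_n$. It is the barycentric subdivision of the lifted triangulation, and hence a directed flag complex. By (2), there are $2^{\Omega(\log^2n)}$ such groups.

*Few possible answers.* Let $R$ be an invariant relation, and let $\sigma,\tau$ be simplices of $Y$. The deck group is transitive on each fiber. So all simplices over $\sigma$ have the same number $Q_R(\sigma,\tau)\in\{0,\dots,r\}$ of $R$-neighbors over $\tau$.

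By induction on rounds, colors are constant on fibers and are determined by the $s\times s$ matrices $Q_R$ of the relations used so far. Every fiber has size $r$, so these matrices also determine the histograms, and hence the next choice of the test. A run of cost at most $k$ is therefore determined by a list of at most $k$ matrices, in order of first use. On the covers $X_G$, the test gives at most

$$(k+1)(n+1)^{s^2k}$$

different answers.

*Many required answers.* If $X_G\cong X$, then $G$ is isomorphic to a three-generated subgroup of $\operatorname{Aut}(X)$, a group of order at most $n$. At most $n^3$ groups $G$ therefore give the same isomorphism type.

For $N\ge3$, covers with isomorphic fundamental groups are isometric by (3). Their deck groups then embed in one isometry group, which has order $O(n)$ by (4). So only $O(n^3)$ groups $G$ give the same fundamental group.

In either case the test must give $2^{\Omega(\log^2n)}$ different answers. Comparing the two counts yields $k=\Omega(\log n)$. ∎
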